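# A Quadratic Horizon Barrier for Count-Based Abstractions With Shared Noise Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Badings et al. (2023) abstract a linear system with unknown additive noise into an interval Markov decision process, using the same $N$ noise samples for every action and time step. We determine how far better statistics can take this scheme for reach-avoid properties with a finite horizon $K$. We consider all *counting rules*: deterministic maps from the sample counts of an action to an uncertainty set of any shape, which treat all cells symmetrically and are shared by all actions and time steps. Controllers are obtained by robust value iteration.

For a constant $c>0$ and $K\le N\le cK^2$, we construct a three-dimensional integrator, with a uniform grid of polynomial size, whose goal can be reached with probability at least $0.99$. With probability at least $0.99$ over the samples, every counting rule either certifies at most $0.01$ or returns a controller that succeeds with probability at most $0.01$. More precisely, the worst-case sample complexity of counting rules at accuracy $\varepsilon$ is $K^2/\varepsilon+K/\varepsilon^2$, up to logarithmic factors, and point estimates attain it.

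We also study the convention of Badings et al. that unobserved transitions have probability zero. It invalidates their guarantee, but the worst-case overstatement is $\min\{1,K^2/N\}$ up to logarithmic factors, however much probability mass goes unobserved.

## 1. Introduction

**Abstractions from noise samples.** A controller for a stochastic system can be certified by solving a finite model of that system. Badings et al. (2023) build such a model for linear systems whose noise is accessible only through samples. They count the samples that each action sends into each cell of a partition, and turn the counts into probably approximately correct (PAC) intervals. Robust value iteration on the resulting interval Markov decision process (iMDP) yields a controller and a *certificate*, which is a claimed lower bound on its success probability.

**Sample reuse.** Additive noise allows one data set to serve all actions and all time steps. This suggests a very low cost. For instance, $O(K)$ samples suffice to evaluate a fixed controller over $K$ steps to constant accuracy, by simulating a constant number of runs. Later work has tightened the intervals and replaced them by richer uncertainty sets (see Sect. 6). We ask where such improvements must stop.

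> Given $N$ shared noise samples and the best rule for turning sample counts into uncertainty sets, over how long a horizon does robust value iteration return a certificate that is both nearly valid and nearly optimal?

**Controllers that wait.** The worst-case answer is about $\sqrt N$. The obstacle is that the value function depends on the samples over which it is averaged. In our example, the model believes that one more step will produce a sampled noise value, and that such values are slightly advantageous. The controller waits for one until its time has almost run out. Making the model pessimistic enough to stop the waiting destroys the certificate.

**Unobserved transitions.** To keep the iMDP sparse, Badings et al. (2023, Sect. 4.4) give probability zero to cells that receive no sample. Their correctness proof needs the iMDP to contain the true transition probabilities, so it does not cover this convention. On a fine partition, the omitted cells can carry almost all of the mass. We show that the certificate nevertheless remains approximately valid, up to the same horizon of about $\sqrt N$.

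**Contributions.** All results concern finite horizons and the controllers returned by value iteration.

1. We construct one instance that defeats all counting rules simultaneously when $K\le N\ll K^2$ (Theorem 1 and Corollary 1).
2. We show that the sparse iMDP can overstate its controller's performance by order $K^2/N$, and by at most logarithmic factors more (Theorems 2 and 3).
3. We determine the worst-case sample complexity of counting rules up to logarithmic factors (Theorem 4 and Corollary 2).

The instances behind the $K^2/N$ bounds have many more successor cells than samples. These bounds restrict a class of methods and are not claims about every learning algorithm. We have not optimized the constants.

## 2. Foundations and Outline

We write $[m]=\{1,\dots,m\}$, and $\mathit{Dist}(X)$ for the distributions on a finite set $X$. The letter $C$ denotes absolute constants, which may differ between occurrences.

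### 2.1 Linear Systems and Their MDP Abstractions

Consider the system
$$\mathbf x_{k+1}=A\mathbf x_k+B\mathbf u_k+\mathbf w_k,\qquad \mathbf u_k\in\mathcal U,$$
where the $\mathbf w_k$ are i.i.d. with unknown law $\mathbb P$. We recall the abstraction of Badings et al. (2023).

A bounded domain is partitioned into convex polytopes, called *cells*. The state set $S$ consists of the cells and a state $s_*$ for the exterior, and $T(\mathbf x)$ is the state containing $\mathbf x$. Each action $a\in Act$ has a target point $\mathbf d_a$. It is enabled in a cell if, for every $\mathbf x$ in that cell, some $\mathbf u\in\mathcal U$ gives $A\mathbf x+B\mathbf u=\mathbf d_a$. The successor state is then $T(\mathbf d_a+\mathbf w)$, whose law we denote by $P_a$. A policy for this MDP induces a controller with the same reach-avoid probability.

An *instance* also specifies goal cells, critical cells, an initial state $s_I$ and a horizon $K$. Let $V^\pi_t(s)$ be the probability that policy $\pi$, in state $s$ with $t$ steps left, reaches the goal in time without visiting a critical cell or $s_*$. Let $V_t^\star$ be its maximum over policies. We abbreviate $v^\pi=V^\pi_K(s_I)$ and $v^\star=V_K^\star(s_I)$.

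### 2.2 Counting Rules

The data are independent samples $D=(\mathbf w^{(1)},\dots,\mathbf w^{(N)})$ from $\mathbb P$. The count vector of action $a$ is
$$n_a(s)=\big|\{i: T(\mathbf d_a+\mathbf w^{(i)})=s\}\big|.$$

**Definition 1 (Counting rule).** A counting rule assigns to each count vector $n$ a nonempty set $\Gamma(n)\subseteq \mathit{Dist}(S)$, such that permuting the cells in $n$ permutes them in the same way in $\Gamma(n)$. The rule may depend on $N$, $K$, $|S|$, $|Act|$ and confidence parameters, and it may treat $s_*$ separately.

Examples include Hoeffding, Wilson and Clopper–Pearson intervals, norm and divergence balls around $n/N$, symmetric smoothing, and moving an estimate of the unobserved mass to $s_*$. Three rules are of particular interest.

- The *frequentist rule* is $\Gamma(n)=\{n/N\}$.
- The *dense scenario rule* (Badings et al., 2023, Theorem 1) has a parameter $\beta\in(0,1)$. It gives a state with count $z$ the interval $[\underline p(z),\bar p(z)]$ defined by
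$$\Pr\{\mathrm{Bin}(N,\underline p(z))\ge z\}=\Pr\{\mathrm{Bin}(N,\bar p(z))\le z\}=\frac{\beta}{2N},$$
except that $\underline p(0)=0$ and $\bar p(N)=1$.
- The *sparse scenario rule* is the same, but gives count zero the interval $[0,0]$.

Throughout, $\ell=\ln(2N/\beta)$ and $r=\ln(\sqrt{2N}/\beta)\le\ell$.

### 2.3 Problem Statement

Robust value iteration assigns value one to goal cells. It assigns zero to critical cells, to $s_*$, and to any other cell without an enabled action. Elsewhere, it starts from $\hat V_0=0$ and computes
$$\hat Q_t(a)=\inf_{Q\in\Gamma(n_a)}Q\cdot\hat V_{t-1},\qquad \hat V_t(s)=\max_{a\text{ enabled in }s}\hat Q_t(a).\tag{1}$$
It returns the certificate $\hat\eta=\hat V_K(s_I)$ and a policy $\hat\pi$ that attains the maximum for every $s$ and $t$. Our results hold for every way of breaking ties. The *error* is
$$\mathrm{err}=\max\{\,v^\star-\hat\eta,\ \ \hat\eta-v^{\hat\pi}\,\}.$$
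The first term measures conservatism and the second measures overstatement. If $\mathrm{err}\le\varepsilon$, then $\hat\eta-\varepsilon$ is a valid certificate within $2\varepsilon$ of the optimum. We seek the smallest worst-case error that a counting rule can achieve.

Sect. 3 gives the lower bound, Sect. 4 analyzes the sparse scenario rule, and Sect. 5 matches the lower bound.

## 3. A Lower Bound for All Counting Rules

### 3.1 An Integrator That Draws and Holds Symbols

**Dynamics.** Let $m=KN^3$ and $b_j=2mj^2+j$ for $j\in[m]$. A nonzero difference $b_i-b_j$ determines $i-j$ by reduction modulo $2m$, and then determines $i+j$. Thus these differences are all distinct. The system is $\mathbf x_{k+1}=\mathbf x_k+\mathbf u_k+\mathbf w_k$ in $\mathbb R^3$, with
$$\mathcal U=\mathcal T+[-\tfrac12,\tfrac12]^3,\qquad \mathcal T=\mathrm{conv}\{(0,0,0),\,(-b_m,0,0),\,(0,0,1),\,(0,m,1)\}.$$
The noise is $(b_j,0,0)$ for a uniformly random *symbol* $j\in[m]$, plus an independent jitter that is uniform on $[-\frac18,\frac18]^3$. In particular, it has a density.

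**States and actions.** The cells are unit cubes centered at integer points, with one action for each center. An action with target $\mathbf d$ is enabled in the cube with center $\mathbf c$ exactly when $\mathbf d-\mathbf c\in\mathcal T$.

We call the action with target $\mathbf d_0=\mathbf 0$ *draw*. For $y\in[m]$, we call the action with target $\mathbf d_y=(b_y,y,1)$ *hold $y$*. All other actions are *stray*. For $0\le y\le m$ and $j\in[m]$, the *named cell* $(y,j)$ has center $\mathbf d_y+(b_j,0,0)$.

The slices of $\mathcal T$ at heights zero and one are line segments, from which we read off the enabled non-stray actions:

- In $(0,j)$, they are draw and hold $j$.
- In $(y,j)$ with $y\ge1$, the only one is hold $y$.

A stray action leads to a named cell for at most one symbol. Indeed, its successors share their last two coordinates, which fixes $y$, and the nonzero differences $b_i-b_j$ are distinct.

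**Property.** Fix an integer $\lambda$ with $1\le\lambda\le N/4$, and put $p=\lambda/N$. Call the symbols $j\le pm$ *common*. The goal cells are the $(y,j)$ with $y\ge1$ for which $j$ is common or $j=y$. All unnamed cells are critical, and $s_I=(0,1)$.

The domain is a box that contains everything reachable in one step from a named cell and has at least $N+2KN^2m(m+1)$ cells. Polynomially many cells in $N$ and $K$ suffice.

**Outline of the argument.** Holding from the start is a good policy. Suppose, however, that $z$ samples are common, and consider the frequentist rule to first order. Holding an unsampled symbol for $t$ steps is worth $tz/N$. Holding a sampled, non-common symbol is worth $t(z+1)/N$. In the model, every draw produces a sampled symbol, so drawing once more is worth about $(t-1)(z+1)/N$. This is the better choice whenever $t>z+1$.

In the real system, sampled symbols almost never recur. The controller therefore draws until about $z$ steps remain. For $p$ of order $1/K$, this leaves order $N/K$ of the $K$ steps. The proof shows that symmetry forces the same behavior on every rule with a useful certificate.

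### 3.2 Bounds on the Certificate

**Theorem 1 (Lower bound).** *Let $\omega=(1-2p)^K$. The instance above has $v^\star\ge1-(1-p)^K$. With probability at least $1-2e^{-\lambda/3}-1/N$ over the samples, all counting rules simultaneously satisfy*
$$\hat\eta^{\,2}\;v^{\hat\pi}\ \le\ \frac{300\,(Kp)^3}{\omega}\cdot\frac{\lambda}{K}.\tag{2}$$

The proof is in Appendix A. Since one event serves all rules, Eq. (2) also holds if the rule, for example its radius, is tuned after inspecting the instance and the samples.

**Corollary 1.** *For each $\delta\in(0,1)$ there is $c>0$ such that, whenever $K\le N\le cK^2$, some instance as above has $v^\star\ge1-\delta$ and, with probability at least $1-\delta$, every counting rule has $\min\{\hat\eta,v^{\hat\pi}\}\le\delta$.*

*Proof.* Put $a=3\ln(4/\delta)$ and $\lambda=\lceil aN/K\rceil$. Then $\lambda\ge a$, $a\le Kp\le a+1$ and $\lambda/K\le(a+1)c$. Since $N\ge K\ge1/c$, a small $c$ ensures $p\le1/4$ and $1/N\le\delta/2$. Hence $\omega\ge e^{-4(a+1)}$, and the right side of Eq. (2) is at most $\delta^3$ for small $c$. Finally, $v^\star\ge1-e^{-a}\ge1-\delta$ and $2e^{-\lambda/3}\le\delta/2$. ∎

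## 4. Scenario Intervals With Unobserved Transitions

Theorem 1 does not say whether a given rule fails by conservatism or by overstatement. For the dense scenario rule, the proof of Badings et al. (2023, Theorem 2) shows that $\hat\eta\le v^{\hat\pi}$ with probability at least $1-\beta|Act||S|$. We now determine what remains of this guarantee for the sparse rule.

We need four facts about the intervals, proved in Appendix B. Here $\mathrm{kl}$ is the relative entropy between Bernoulli distributions.

**Lemma 1.** *Let $N\ge8$ and $0\le z\le N$.*

*(a) If $N\,\mathrm{kl}(z/N,p)\le r$, then $p\in[\underline p(z),\bar p(z)]$. In particular, this interval contains $z/N$.*

*(b) Both endpoints $p$ satisfy $|\sqrt{Np}-\sqrt z|\le\sqrt\ell$.*

*(c) For $z<N$, replacing $z$ by $z+1$ changes each endpoint by at most $5\ell/N$.*

*(d) If $12\ell\le z\le N/4$, then $\underline p(z)\ge z/(2N)$ and $\underline p(z+1)\ge\underline p(z)+1/(4N)$.*

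### 4.1 A Counterexample to the PAC Guarantee

**Theorem 2 (Overstatement).** *For every $K$ and every integer $\lambda$ with $24\ell\le\lambda\le N/8$, there is a three-dimensional instance, with a non-uniform convex partition of size polynomial in $N$ and $K$, on which the sparse scenario rule satisfies*
$$\hat\eta\ge1-\exp\Big(-\frac{K\lambda}{4N}\Big),\qquad v^{\hat\pi}\le\frac{33\lambda^2}{N}$$
*with probability at least $1-2/N$.*

*Proof.* Take the system of Sect. 3.1, keeping only the draw and hold actions and declaring no cell critical. With probability $p=\lambda/N$, let the noise now be the extra point $\mathbf e=(b_1,\frac14,0)$. Otherwise it is a uniform symbol. In both cases we add a jitter. Under draw, the point $\mathbf e$ leads to $(0,1)$.

For each $y\ge1$, consider the line through $\mathbf d_y+\mathbf e$ and $\mathbf d_y+(b_y,0,0)$, and take a thin slab around it that is parallel to the third axis. Let $R_y$ be the intersection of this slab with the box spanned by the cubes $(y,1),\dots,(y,m)$. The $R_y$ are the goal cells. Each cube in that box is replaced by its at most two convex pieces outside the slab. Make the slabs, and then the jitter, so small that under hold $y$ both $\mathbf e$ and symbol $y$ lead to $R_y$, while each other symbol $j$ leads to a single piece of $(y,j)$.

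Only hold $y$ is enabled in such a piece. Indeed, the piece contains a point with third coordinate $\frac32$ and second coordinate in $(y-\frac12,y+\frac12)$. From there $\mathbf d_0$ is out of reach. Reaching $\mathbf d_{y'}$ requires an input with third coordinate $-\frac12$, and such inputs have second coordinate in $[-\frac12,\frac12]$. This forces $y'=y$.

Let $z$ count the samples at $\mathbf e$. By Chernoff and union bounds, with probability at least $1-2/N$ we have $\lambda/2\le z\le2\lambda$, and the other samples carry distinct symbols different from $1$. Assume this, and put $L=\underline p(z)$ and $L'=\underline p(z+1)$. Lemma 1 gives
$$\frac{\lambda}{4N}\le L\le\frac{2\lambda}N,\qquad L'\ge L+\frac1{4N},\qquad \bar p(z)\le\frac{2z}N\le\frac12.$$

If $y$ is unsampled, the least feasible probability of $R_y$ under hold $y$ is exactly $L$. To see this, note that the lower endpoints sum to at most one, while at least $N/2$ other cells have upper endpoint $\bar p(1)\ge2/N$. The last inequality follows from $(1-2/N)^N\ge1/16\ge\beta/(2N)$. Thus holding an unsampled symbol has robust value $1-(1-L)^t$. Holding a sampled symbol has robust value at least $1-(1-L')^t$. In particular, $\hat\eta\ge1-(1-L)^K$, which is the first claim.

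Under draw, each feasible distribution puts mass at least $\frac12$ on cells of sampled symbols and the rest on $(0,1)$. Hence
$$1-\hat Q_t(\text{draw})\le(1-L)^{t-1}\,\frac{1+e^{-(t-1)/(4N)}}2 .$$
If $t>32\lambda$, the last factor is at most $(1+e^{-8\lambda/N})/2<1-2\lambda/N\le1-L$. So $\hat\pi$ draws at every unsampled symbol while more than $32\lambda$ steps remain. A real run encounters a sampled symbol with probability at most $KN/m$. Therefore
$$v^{\hat\pi}\le KN/m+32\lambda(p+1/m)\le33\lambda^2/N.\qquad∎$$

For $\lambda=\lfloor\sqrt N/60\rfloor\ge24\ell$ and $K\ge2400\sqrt N$, the certificate exceeds $0.99$ while the true success probability is below $0.01$. For $C\ell\le K\le\sqrt N$, the choice $\lambda=\lfloor K/528\rfloor$ gives
$$\hat\eta-v^{\hat\pi}\ge\frac{K\lambda}{16N}=\Omega(K^2/N).$$
An inverse-polynomial $\beta$ makes $\beta|Act||S|$ small while keeping $\ell=O(\ln(NK))$. The guarantee of Badings et al. (2023, Theorem 2) is therefore false for the sparse rule.

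### 4.2 A Guarantee for Arbitrary Partitions

The sparse iMDP need not contain the true MDP. It does contain every reweighting of the samples by a vector in the *empirical likelihood ball* (Owen, 1988),
$$\mathcal W=\Big\{q\in\mathit{Dist}([N]):\ \sum_i\ln\frac1{Nq_i}\le r\Big\}.$$
Call a function $f(D;\mathbf w)$ *$\gamma$-stable* if replacing one sample in $D$ changes it by at most $\gamma$, for every $\mathbf w$. The next lemma, proved in Appendix C, shows that some reweighting gives a nearly valid lower bound on the mean of such a function.

**Lemma 2.** *Let $N\ge8$ and $\ell\le N$. Let $f(D;\mathbf w)\in[0,1]$ be measurable and $\gamma$-stable. With probability at least $1-3\beta$, some $q\in\mathcal W$ satisfies*
$$\sum_iq_i\,f(D;\mathbf w^{(i)})\ \le\ \int f(D;\mathbf w)\,\mathbb P(d\mathbf w)+\frac{2\ell}N+C\gamma\,\ell\ln N.$$

**Theorem 3 (Corrected PAC guarantee).** *For every instance and $N\ge8$, the sparse scenario rule satisfies*
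$$v^{\hat\pi}\ \ge\ \hat\eta-C\,\frac{K^2\ell^2\ln N}{N}$$
*with probability at least $1-3\beta K|Act|$.*

*Proof.* We may assume $\ell\le N$, since otherwise the claim is trivial. Replacing one sample changes at most two intervals per action. Each endpoint moves by at most $5\ell/N$. This follows from Lemma 1(c), and from $\bar p(1)\le4\ell/N$ when a count changes between zero and one.

Given a distribution that was feasible before the change, clip those two coordinates to their new intervals. Then restore total mass one within the intervals, which is possible because the new uncertainty set is nonempty. Each operation moves the vector by at most $10\ell/N$ in the $1$-norm. Thus, for a fixed value vector, the infimum in Eq. (1) changes by at most $10\ell/N$. By induction, $\hat V_t$ changes by at most $10t\ell/N$.

For each $a$ and $t\le K$, apply Lemma 2 to $f(D;\mathbf w)=\hat V_{t-1}(T(\mathbf d_a+\mathbf w))$ with $\gamma=10K\ell/N$. The resulting weights $q$ induce a distribution over successor states that vanishes wherever the count is zero. By the data-processing inequality and Lemma 1(a), this distribution belongs to $\Gamma(n_a)$. So, with the stated probability,
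$$\hat Q_t(a)\le P_a\cdot\hat V_{t-1}+\Delta\quad\text{for all }a,t,\qquad\text{where }\Delta=CK\ell^2\ln N/N.$$
Using this for the actions chosen by $\hat\pi$ gives $\hat V_t\le V_t^{\hat\pi}+t\Delta$ by induction. ∎

Neither the margin nor the confidence level involves the number of cells or the unobserved mass. By Theorem 2, the margin can be improved by at most logarithmic factors when $K\ge C\ell$.

## 5. The Sample Complexity of Counting Rules

The simplest counting rule matches Theorem 1.

**Theorem 4 (Point estimates).** *For every instance and $N\ge8$, the frequentist rule satisfies*
$$|\hat\eta-v^\star|\le5\sqrt{\frac{K\ell}N},\qquad \hat\eta-v^{\hat\pi}\le5\sqrt{\frac{K\ell}N}+C\,\frac{K^2\ell\ln N}N$$
*with probability at least $1-4\beta K|Act|$.*

*Proof.* We may assume $\xi:=\sqrt{20K\ell/N}\le1$. The maps $\psi_\pm(v)=v\pm\xi v(1-v)$ are increasing and $2$-Lipschitz on $[0,1]$, and they fix $0$ and $1$. For a random variable $X\in[0,1]$,
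$$\mathbb E\,\psi_\pm(X)=\psi_\pm(\mathbb EX)\mp\xi\operatorname{Var}X.\tag{3}$$

Fix $a$ and $t$. Write $\hat P_a=n_a/N$, and let $\sigma^2$ be the variance of $V^\star_{t-1}$ under $P_a$. Bernstein's inequality and Eq. (3) give, with probability at least $1-e^{-\ell}$,
$$\hat P_a\cdot\psi_-(V^\star_{t-1})\ge\psi_-(P_a\cdot V^\star_{t-1})+\xi\sigma^2-2\sigma\sqrt{\frac{2\ell}N}-\frac\ell N\ge\psi_-(P_a\cdot V^\star_{t-1})-\frac{3\ell}{\xi N}.$$
The corresponding upper bound holds for $\psi_+$. If these bounds hold for all $a$ and $t$, induction yields
$$\psi_-(V_t^\star)-\frac{3t\ell}{\xi N}\le\hat V_t\le\psi_+(V_t^\star)+\frac{3t\ell}{\xi N}.$$
Since $|\psi_\pm(v)-v|\le\xi/4$, the first claim follows.

Next, apply Lemma 2 to $f=\psi_-(\hat V_{t-1}(T(\mathbf d_a+\mathbf w)))$, which is $2K/N$-stable. Write the resulting weights as $\sqrt{q_i}=N^{-1/2}+e_i$. Relative entropy dominates squared Hellinger distance, so $\sum_ie_i^2\le\ell/N$. Let $\hat\sigma^2$ be the variance of $\hat V_{t-1}$ under $\hat P_a$. With $f_i=f(D;\mathbf w^{(i)})$ and sample mean $\mu$, Cauchy–Schwarz gives
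$$\sum_iq_if_i-\mu=\sum_i\Big(\frac{2e_i}{\sqrt N}+e_i^2\Big)(f_i-\mu)\ge-4\hat\sigma\sqrt{\frac\ell N}-\frac\ell N.$$
By Eq. (3), $\mu=\psi_-(\hat Q_t(a))+\xi\hat\sigma^2$. Therefore
$$P_a\cdot\psi_-(\hat V_{t-1})\ge\psi_-(\hat Q_t(a))-\Delta,\qquad \Delta=\frac{5\ell}{\xi N}+C\frac{K\ell\ln N}N.$$
Induction gives $V_t^{\hat\pi}\ge\psi_-(\hat V_t)-t\Delta$, and the second claim follows. Each pair $(a,t)$ contributes failure probability at most $2e^{-\ell}+3\beta\le4\beta$. ∎

**Corollary 2 (Optimal error).** *There is $c>0$ such that, for all $K$ and $N$, every counting rule has*
$$\mathrm{err}\ge c\,\min\Big\{1,\ \frac{K^2}N+\sqrt{\frac KN}\Big\}$$
*with probability at least $1/3$ on some instance of size polynomial in $N$ and $K$. On every instance, the frequentist rule attains this error with probability at least $1-\alpha$, up to factors polylogarithmic in $NK|Act|/\alpha$.*

*Proof.* The upper bound is Theorem 4. For the lower bound, we treat the two terms separately.

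The term $\sqrt{K/N}$ follows from the usual two-point argument. Take $x_{k+1}=u_k+w_k$ with one action, an initial cell and a goal cell. The noise leads to the goal with probability $1/(4K)$ or $(1+\xi)/(4K)$, where $\xi=\frac12\min\{1,\sqrt{K/N}\}$, and otherwise to the initial cell. The two values of $v^\star$ differ by at least $\xi/8$. The two laws of the counts have relative entropy at most $N\xi^2/(3K)\le1/12$, so their total variation distance is below $1/3$. In one of the two cases, $\mathrm{err}\ge|\hat\eta-v^\star|\ge\xi/16$ therefore holds with probability at least $1/3$.

This proves the claim if $K<24000$ or $N<24K$. Otherwise, apply Theorem 1 with $\lambda=\lfloor\min\{K/4000,\,N/(4K)\}\rfloor\ge6$. Then $Kp\le\frac14$, $\omega\ge\frac12$ and $v^\star\ge\frac78Kp$. With probability above $1/3$, Eq. (2) gives $\hat\eta^2v^{\hat\pi}\le0.15(Kp)^3$. But $\mathrm{err}\le v^\star/4$ would imply
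$$\hat\eta^2v^{\hat\pi}\ge\tfrac9{32}(v^\star)^3>0.18(Kp)^3.$$
Hence $\mathrm{err}>v^\star/4=\Omega(\min\{1,K^2/N\})$. ∎

Solving for $N$ gives the sample complexity $K^2/\varepsilon+K/\varepsilon^2$ for small $\varepsilon$, up to logarithmic factors.

**Remark 1 (Values and controllers).** When $K\ell\ll N\ll K^2$, the frequentist model estimates $v^\star$ accurately by Theorem 4. In the instance of Corollary 1, it is therefore the controller that fails.

**Remark 2 (What reuse saves).** Suppose each time step has its own batch of samples, still shared by all actions. Conditioning on the other batches lets us take $\gamma=0$ in the proof of Theorem 4, which removes the $K^2$ term. About $K/\varepsilon^2$ samples per step then suffice, or $K^2/\varepsilon^2$ in total. At fixed accuracy, reusing samples across time thus saves a counting rule at most logarithmic factors in the worst case.

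## 6. Related Work

**Data-driven abstractions.** Meggendorfer et al. (2024) identify the scenario intervals as a weakening of Clopper–Pearson intervals and compare several alternatives. Theorem 1 applies to all such choices of interval. Gracia et al. (2024) add constraints on clusters of cells and on a learned noise support. DARSY (Badings et al., 2026) uses two batches of samples and assigns to a sink the probability of leaving a learned set of successors. Both account soundly for unobserved transitions by containing the true model. Theorem 3 instead bounds the error of the original sparse iMDP, which may omit nearly all of the mass.

**Sample complexity of MDPs.** When each state-action pair has its own samples, planning in the empirical model is minimax optimal for discounted MDPs at small enough error (Azar et al., 2013; Agarwal et al., 2020). In our normalization, their rate corresponds to the term $K/\varepsilon^2$. That term and its variance argument are standard. To our knowledge, the lower bound $K^2/\varepsilon$ caused by shared samples is new, even for point estimates. Chávez and Li (2026) give upper bounds for risk-averse stochastic control from noise samples under Lipschitz assumptions.

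**Uncertainty sets without coverage.** Lam (2019) and Petrik and Russel (2019) show, in asymptotic and Bayesian settings respectively, that a valid bound need not come from a set containing the true distribution. Theorem 3 is a finite-sample result of this kind for value functions computed from the same data.

**Adaptive data analysis.** The dangers of querying one data set repeatedly are studied by Dwork et al. (2015) and Hardt and Ullman (2014). Here the queries are generated by value iteration. Our upper bounds rest on the stability inequality of Bousquet et al. (2020), which sharpens that of Feldman and Vondrák (2019). The centering with which we apply it is due to Klochkov and Zhivotovskiy (2021).

## 7. Concluding Remarks and Future Work

In the worst case, $N$ shared samples support count-based abstractions up to a horizon of about $\sqrt N$. No choice of uncertainty set within this class extends that range by more than logarithmic factors. The sparse iMDP of Badings et al. (2023) is approximately valid up to the same horizon and can fail almost completely beyond it.

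**Methods outside the class.** Theorem 1 does not cover uncertainty sets that use the geometry of the cells, split the samples, or follow different rules for different actions or time steps. Nor does it cover policies that deliberately depart from the maximum in Eq. (1). The hard instance has an obvious good controller, so it is easy for methods that are free to choose it. Any method with a subquadratic worst-case guarantee must leave the class in some such way.

**Few successors.** Our instances use $KN^3$ noise symbols. We leave open the optimal error of counting rules when each action has fewer successors than there are samples.

**Uniform grids.** Theorem 2 uses a non-uniform partition. We do not know whether the margin in Theorem 3 can be reduced on uniform grids.

## Appendix A. Proof of Theorem 1

Holding from the start gives the bound on $v^\star$. Let $z$ be the number of common samples. With the stated probability, the sampled symbols are distinct and $1\le z\le2\lambda-1$. Fix such samples and any counting rule.

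**Reduction to one symmetric function.** Every action enabled in a named cell sends the samples to $N$ distinct cells. Let $\mathcal Q\subseteq[0,1]^N$ consist of the restrictions of the distributions in $\Gamma(n_a)$ to these cells. By Definition 1, $\mathcal Q$ is the same for all these actions and is invariant under permutations of coordinates. For $v\ge0$, define
$$\Phi(v)=\inf_{q\in\mathcal Q}q\cdot v.$$
This function is monotone, positively homogeneous, superadditive, and $1$-Lipschitz in the maximum norm.

Put $\tau=1/(2KN^2)$. At most a fraction $\tau$ of the cells with count zero are named, and all unnamed states have value zero. Permuting the cells with count zero preserves $\Gamma(n_a)$. For each feasible distribution, averaging over these permutations shows that one of them makes these cells contribute at most $\tau$. The infimum in Eq. (1) therefore lies between $\Phi(v)$ and $\Phi(v)+\tau$, where $v$ lists the values of the $N$ sampled successors.

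Consider the *auxiliary recursion* that uses $\Phi$ in place of this infimum. Each state and action value in Eq. (1) exceeds its auxiliary counterpart by an amount in $[0,K\tau]$.

**Consequences of symmetry.** Let $\phi(k)$ be the value of $\Phi$ on a vector with $k$ ones and $N-k$ zeros, and put $\sigma=\phi(N)\le1$. Then $\phi(k)/k$ is the infimum, over $q\in\mathcal Q$, of the mean of the $k$ smallest entries of $q$. This observation, and averaging over permutations, give
$$\phi(k)/k\ \text{ is nondecreasing},\qquad \Phi(v)\le\frac\sigma N\sum_iv_i.\tag{4}$$

**Values of holding.** Call a symbol *favored* if it is sampled and not common. Under hold $y$, the number of samples leading to the goal is $z+1$ if $y$ is favored, and $z$ otherwise. Let $F_k(v)$ be $\Phi$ of the vector with $k$ ones and $N-k$ entries $v$. Define
$$g_0=h_0=0,\qquad g_t=F_z(g_{t-1}),\qquad h_t=F_{z+1}(h_{t-1}).$$
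A stray action has auxiliary value at most $\phi(1)\le\phi(z)$, so it never improves on holding. Thus $h_t$ and $g_t$ are the auxiliary values of holding a favored and a non-favored symbol, respectively.

We have $g_t\le h_t$ and $h_{t-1}\le h_t$. By induction, every cell $(0,j)$ has auxiliary value at most $h_t$. Hence $\hat\eta\le h_K+K\tau$. If $h_K\le K\tau$, then $\hat\eta^2\le N^{-4}$ and Eq. (2) holds. Otherwise, put $\rho=h_K/(Kp)>0$, so that
$$\hat\eta\le2\rho Kp.\tag{5}$$

Since $F_{z+1}$ is $1$-Lipschitz, $h_{s+t}\le h_s+h_t$. For $1\le t\le K$, this gives
$$h_t\ge\frac{h_K}{\lceil K/t\rceil}\ge\frac{\rho tp}2,\qquad \phi(z+1)=h_1\ge\rho p.$$
Now use Eq. (4) and $z+1\le2\lambda\le N/2$. From $\phi(z+1)\le2p$ we obtain $\rho\le2$, and we also obtain
$$\phi(N-z)\ge\frac{N-z}{z+1}\,\phi(z+1)\ge\frac\rho4.\tag{6}$$
Moreover, Eq. (4) gives $g_t\le\sigma\big(g_{t-1}+\frac zN(1-g_{t-1})\big)$. Therefore, for $t\le K$,
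$$1-g_t\ge(1-z/N)^t\ge\omega,\qquad g_t\le\sigma g_{t-1}+\frac zN.\tag{7}$$

**The gain from one sample.** Put $\theta=\omega/(z+1)$. We claim that $g_t\le(1-\theta)h_t$ for $t\le K$. This holds for $t=0$. For the induction step, take $q\in\mathcal Q$, with mass $G$ on its first $z+1$ coordinates and mass $O$ on the others. Permute the first $z+1$ coordinates so that the largest comes last, giving $q_{z+1}\ge G/(z+1)$. Then
$$g_t\le G-q_{z+1}(1-g_{t-1})+Og_{t-1}\le(1-\theta)(G+Oh_{t-1}).$$
Taking the infimum over $q$ proves the claim. Consequently,
$$h_t-g_t\ge\theta h_t\ge\frac{\omega\rho t}{4N}.\tag{8}$$

**The policy waits.** Under draw, $N-z$ samples lead to cells of favored symbols. By superadditivity and Eqs. (6) and (8), the auxiliary value of draw is at least
$$\sigma g_{t-1}+(h_{t-1}-g_{t-1})\,\phi(N-z)\ \ge\ \sigma g_{t-1}+\frac{\omega\rho^2(t-1)}{16N}.$$
Let $t_0=1+32\lambda/(\omega\rho^2)\le36\lambda/(\omega\rho^2)$. For $t\ge t_0$, Eq. (7) shows that this value exceeds $g_t$ by at least $(2\lambda-z)/N\ge1/N>K\tau$. So $\hat\pi$ never starts holding a non-favored symbol while $t\ge t_0$ steps remain.

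**True performance.** A real run encounters a sampled symbol with probability at most $KN/m$. It uses a stray action and survives it with probability at most $1/m$. If neither happens, it can succeed only by holding a symbol for fewer than $t_0$ steps. Thus
$$v^{\hat\pi}\le\frac{KN+1}m+t_0\Big(p+\frac1m\Big)\le\frac{2}{N^2}+2pt_0\le\frac{74\,\lambda p}{\omega\rho^2}.$$
Multiplying by the square of Eq. (5) gives Eq. (2). ∎

## Appendix B. Proof of Lemma 1

Write $M_z(p)=\binom Nzp^z(1-p)^{N-z}=M_z(z/N)\,e^{-N\mathrm{kl}(z/N,p)}$. For $0<z<N$, Stirling's formula gives (Ash, 1965, Lemma 4.7.1)
$$\sqrt{\frac N{8z(N-z)}}\le M_z(z/N)\le\sqrt{\frac N{2\pi z(N-z)}}.\tag{9}$$

**Parts (a) and (b).** We have $M_z(z/N)\ge1/\sqrt{2N}$ for all $z$. Under the hypothesis of (a), this gives $M_z(p)\ge e^{-\ell}$. Both binomial tails at $z$ are then at least $e^{-\ell}=\beta/(2N)$, which proves (a). At an endpoint $p$, the Chernoff bound gives $N\mathrm{kl}(z/N,p)\le\ell$. Since $\mathrm{kl}(a,p)\ge(\sqrt a-\sqrt p)^2$, part (b) follows.

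**Part (c).** Since $\bar p(z)=1-\underline p(N-z)$, it suffices to treat $\underline p$, which increases with $z$. The case $z=0$ follows from $\underline p(1)\le1/N$. For $0<z<N$, put $L=\underline p(z)$. Differentiating the binomial tail gives
$$\Pr\{\mathrm{Bin}(N,L+h)\ge z+1\}-e^{-\ell}=\int_L^{L+h}\frac{N-z}{1-p}M_z(p)\,dp-M_z(L).\tag{10}$$
Take $h=4\ell/N$. If $L+h>z/N$, then $\underline p(z+1)\le(z+1)/N\le L+5\ell/N$. Otherwise, $M_z$ increases on $[L,L+h]$, and (b) gives
$$1-p\le1-L=\bar p(N-z)\le4\ell(N-z)/N.$$
The right side of Eq. (10) is then nonnegative, so $\underline p(z+1)\le L+h$.

**Part (d).** By (b), $NL\ge(\sqrt z-\sqrt\ell)^2\ge z/2$. Take $h=1/(4N)$. On $[L,L+h]$ we have $1-p\ge\frac12$ and $M_z(p)\le(p/L)^zM_z(L)\le\sqrt e\,M_z(L)$. The integral in Eq. (10) is at most $\frac12\sqrt e\,M_z(L)<M_z(L)$. Hence $\underline p(z+1)>L+h$. ∎

## Appendix C. Proof of Lemma 2

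Decompose $f=\bar f+u$, where $\bar f(\mathbf w)=\mathbb E_Df(D;\mathbf w)$ does not depend on the samples.

**The fixed part.** We use the standard dual form of empirical likelihood. Put
$$y_i=\bar f(\mathbf w^{(i)})-\int\bar f\,d\mathbb P,\qquad H(\zeta)=\prod_i(1+\zeta y_i),\quad\zeta\in[0,1].$$
Write each factor as $(1-\zeta)+\zeta(1+y_i)$ and expand. This gives $H(\zeta)=\sum_{z=0}^NM_z(\zeta)A_z$, where $A_z$ averages $\prod_{i\in I}(1+y_i)$ over the sets $I$ of size $z$. Each $A_z$ is nonnegative and has mean one. As in Maurer (2004), Eq. (9) now gives, for $N\ge8$,
$$\mathbb E\max_\zeta H(\zeta)\le\sum_{z=0}^NM_z(z/N)\le2+\sqrt{\pi N/2}\le2\sqrt N.$$
By Markov's inequality, $\max H\le e^r$ except with probability $\sqrt2\,\beta$.

On this event, we find $q\in\mathcal W$ with
$$\sum_iq_iy_i\le2\ell/N.\tag{11}$$
Let $\zeta$ maximize $H$. If $\zeta=0$, then $\sum_iy_i\le0$ and uniform weights suffice. Otherwise, put $\tilde q_i=1/(N(1+\zeta y_i))$ and $Z=\sum_i\tilde q_i$, so that $Z+\zeta\sum_i\tilde q_iy_i=1$. By optimality, $\sum_i\tilde q_iy_i$ is nonnegative, and it vanishes unless $\zeta=1$. Hence $\sum_i\tilde q_iy_i=1-Z$ and $Z\le1$. The inequality of arithmetic and geometric means gives $Z\ge e^{-r/N}$. For $q=\tilde q/Z$, we obtain
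$$\sum_i\ln\frac1{Nq_i}=\ln H(\zeta)+N\ln Z\le r,\qquad \sum_iq_iy_i=\frac1Z-1\le e^{r/N}-1\le\frac{2\ell}N.$$

**The data-dependent part.** We use the following case of Bousquet et al. (2020, Theorem 4).

> Let $X_1,\dots,X_N$ be independent, and let $G_1,\dots,G_N$ be functions of them with $\mathbb E[G_i\mid X_i]=0$ and $\mathbb E[G_i\mid(X_j)_{j\ne i}]=0$. Suppose that changing any $X_j$ with $j\ne i$ changes $G_i$ by at most $b$. Then $\|\sum_iG_i\|_{L^k}\le12\sqrt2\,kNb\lceil\log_2N\rceil$ for all $k\ge2$.

Let $u_i(D;\mathbf w)$ be the average of $u(D;\mathbf w)$ over the $i$-th sample in $D$. It does not depend on that sample, is $\gamma$-stable, and differs from $u$ by at most $\gamma$. For each fixed $\mathbf w$, it has mean zero. The functions
$$G_i=u_i(D;\mathbf w^{(i)})-\int u_i(D;\mathbf w)\,\mathbb P(d\mathbf w)$$
therefore satisfy the hypotheses with $b=2\gamma$. Take $k=\ell\ge2$ and apply Markov's inequality. Except with probability $e^{-\ell}$,
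$$\frac1N\sum_iu(D;\mathbf w^{(i)})\le\int u(D;\mathbf w)\,\mathbb P(d\mathbf w)+C\gamma\ell\ln N.\tag{12}$$

**Changing the weights.** Conditionally on $\mathbf w^{(i)}$, McDiarmid's inequality gives $|u_i(D;\mathbf w^{(i)})|\le\gamma\sqrt{N\ell/2}$, except with probability $2e^{-\ell}$. So, except with probability $2Ne^{-\ell}=\beta$, we have $|u(D;\mathbf w^{(i)})|\le\gamma\sqrt{2N\ell}$ for all $i$. By Pinsker's inequality, every $q\in\mathcal W$ has $\sum_i|q_i-1/N|\le\sqrt{2\ell/N}$. Thus
$$\sum_i\Big(q_i-\frac1N\Big)u(D;\mathbf w^{(i)})\le2\gamma\ell.\tag{13}$$

Adding Eqs. (11)–(13) gives the claimed inequality. The total failure probability is at most $\sqrt2\beta+e^{-\ell}+\beta\le3\beta$. ∎
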